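\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\price}{price}

\title{Node and link communities for hypergraphon estimation: polynomial-time rates and matching low-degree exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graph, free community labels on the links cannot be learned, since each label is seen only once. In an $r$-uniform hypergraph, each link is seen many times. For fixed $1\le j<r$, we study exchangeable hypergraphs with latent variables on all sets of at most $j$ nodes. Level $j=2$ is a hybrid of node and link communities. The whole hierarchy is described by the exponent
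\[
\alpha(r,j)=\max\Big\{\frac{r}{2^{j+1}-2},\ \frac{r-j+1}{2^{j}}\Big\}.
\]
For every $\gamma>0$, a polynomial-time estimator is consistent for every measurable hypergraphon of level $j$ once the known density $\rho$ is at least $n^{-\alpha+\gamma}$. When $\rho\le n^{-\alpha-\gamma}$, all polynomial estimators of degree at most $n^{\gamma/r}$ fail on one fixed hypergraphon. Without computational limits, the threshold is $n^{-(r-j)}$. For a fixed number $k\ge 2r$ of equally likely labels, we obtain mean squared error $O(n^{\gamma}/(\rho n^{\alpha}))$ in polynomial time, and a low-degree lower bound with the same exponent $\alpha$. The lower bounds rest on a sharp inequality for the number of vertices of a minimal combinatorial trade.
\end{abstract}

\section{Introduction}

This paper studies how much data an efficient method needs to estimate a network whose links, as well as its nodes, belong to latent communities. The question comes from Verdeyme and Olhede (2024), who bridge the two kinds of community with their stochastic shape model. They point out an obstacle: a graph has $\binom n2$ observations, so it cannot support $\binom n2$ free link labels. Their link communities are therefore built from node communities. The obstacle disappears when interactions involve $r\ge3$ nodes, and we show that a computational one takes its place.

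For graphs, estimation of the generating mechanism is well understood. Gao et al.\ (2015) and Klopp et al.\ (2017) found the minimax rates, Chatterjee (2015) gave an efficient estimator that is consistent for every graphon, and Luo and Gao (2024) proved lower bounds for low-degree polynomials. For hypergraphs, the Aldous--Hoover representation attaches a latent variable to every set of fewer than $r$ nodes (Hoover, 1979; Aldous, 1981; Elek and Szegedy, 2012). Link variables are thus part of the general exchangeable model. Statistical work has mostly set them aside. Balasubramanian (2021), for example, keeps only node variables in order to make estimation tractable. That setting is close to low-rank tensor completion, where efficient methods use about $n^{r/2}$ entries (Barak and Moitra, 2016; Montanari and Sun, 2018).

We treat every level between these two ends, by allowing latent variables on sets of at most $j$ nodes. For node and link communities, $j=2$, any number of hyperedges much larger than $n^2$ suffices in principle. Up to a factor $n^{\gamma}$, our polynomial-time method needs $n^{(3r+1)/4}$ hyperedges, and low-degree polynomials cannot manage with fewer. For general $j$, two mechanisms compete, and the better one changes between $r=2j-2$ and $r=2j-1$. We know of no earlier computational thresholds at the intermediate levels $1<j<r-1$.

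The main step is combinatorial. A polynomial can predict an unseen hyperedge in our hard instance only by completing it to a \emph{trade}, a family that covers every $j$-set an even number of times. We prove a sharp bound on the number of vertices of a minimal $r$-partite trade. For $j=1$ the bound is immediate. For $(r,j)=(3,2)$ it is the Euler inequality that Dotterrer et al.\ (2018) used to count fillings in random complexes, and we count fillings as they do. For $j=r-1$ it is the facet form of the balanced lower bound theorem (Goff et al., 2011; Klee and Novik, 2016; Oba, 2023). At intermediate levels a trade need not be a simplicial cycle, so those results do not apply. Our proof merges vertices and decomposes the outcome, an idea that goes back to Fogelsanger (1988).

We use the low-degree framework of Schramm and Wein (2022). A lower bound in this framework is evidence of computational hardness, and is not a theorem about all polynomial-time algorithms.

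Section 2 gives the models and main results. Section 3 introduces the statistic behind the upper bounds and the inequality behind the lower bounds. Section 4 turns the statistic into estimators and relates them to link communities. Proofs are in the appendices.

\section{Modelling assumptions and main results}

\subsection{Latent variable models}

Fix integers $1\le j<r$. Each $S\subset[n]$ with $1\le|S|\le j$ receives an independent $U[0,1]$ variable $\xi_S$.

\begin{Definition}[Level-$j$ hypergraphon]
A level-$j$ hypergraphon is a measurable $[0,1]$-valued function $f$ of variables indexed by the nonempty subsets of $[r]$ of size at most $j$, invariant under permutations of $[r]$. Given $\xi$, we observe independently, for each $r$-set $e\subset[n]$,
\[
A_e\sim\operatorname{Bernoulli}(\rho\,\theta_e),\qquad \theta_e=f\big((\xi_S)_{S\subset e}\big).
\]
The density $\rho=\rho_n\in(0,1]$ is known.
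\end{Definition}

We identify an array indexed by $r$-sets with a symmetric function on $[n]^r$ that vanishes on tuples with a repeated entry. Put $\ip gh=n^{-r}\sum_x g(x)h(x)$ and $\|g\|^2=\ip gg$. The \emph{risk} of $\hat\theta$ is $\E\|\hat\theta-\theta\|^2$, with the expectation taken over all randomness. An estimator is \emph{consistent} if its risk tends to zero. It has \emph{degree} $D$ if each $\hat\theta_e$ is a polynomial of degree at most $D$ in $A$.

Throughout, $\alpha=\alpha(r,j)$ is the exponent in the abstract. Comparing its two terms gives
\[
\alpha=\frac{r}{2^{j+1}-2}\quad\text{if } r\le 2j-2,\qquad
\alpha=\frac{r-j+1}{2^j}\quad\text{if } r\ge 2j-1 .
\]
Constants $c,C>0$ may depend on $r,j,k,\gamma$, and $n$ is large. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-q})$ for every fixed $q$.

\begin{Theorem}\label{thm:threshold}
Fix $1\le j<r$ and $\gamma>0$.
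\begin{enumerate}
\item[(i)] If $\rho\ge n^{-\alpha+\gamma}$, a randomized polynomial-time estimator is consistent for every level-$j$ hypergraphon.
\item[(ii)] There is a level-$j$ hypergraphon for which, if $\rho\le n^{-\alpha-\gamma}$, every estimator of degree $n^{\gamma/r}$ has risk at least $c$.
\item[(iii)] With no limit on computation, some estimator is consistent for every level-$j$ hypergraphon if and only if $\rho n^{r-j}\to\infty$.
\end{enumerate}
\end{Theorem}

\subsection{The hybrid block model}

\begin{Definition}[Hybrid block model]
The class $\cF_k$ consists of the level-$j$ hypergraphons that depend only on the labels $z_S=\lceil k\xi_S\rceil\in[k]$.
\end{Definition}

For $j=2$, every node and every link belongs to one of $k$ equally likely communities. The \emph{pattern} of an ordered $r$-tuple of distinct nodes is the list of labels of its subsets. We write $K$ for the number of patterns. A \emph{cell} is the set of hyperedges that have a given pattern in some order.

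\begin{Theorem}\label{thm:rates}
Fix $1\le j<r$, $k\ge2r$ and $\gamma>0$. The following hold for all $\rho\in(0,1]$.
\begin{enumerate}
\item[(i)] A polynomial-time estimator, which does not use $k$, satisfies
\[
\sup_{f\in\cF_k}\E\|\hat\theta-\theta\|^2\le\sup_{f\in\cF_k}\E\|\hat\theta-\theta\|_\infty^2\le \frac{Cn^{\gamma}}{\rho\,n^{\alpha}}.
\]
\item[(ii)] For every $D\ge1$, every estimator of degree $D$ satisfies
\[
\sup_{f\in\cF_k}\E\|\hat\theta-\theta\|^2\ge c\min\Big\{1,\frac1{D^{r-1}\rho\,n^{\alpha}}\Big\}.
\]
\item[(iii)] The minimax risk over $\cF_k$ is of order $\min\{1,1/(\rho n^{r-j})\}$.
\end{enumerate}
\end{Theorem}

We have $\alpha=r-j$ only for graphs. For every $r\ge3$, the rates in (ii) and (iii) therefore differ by a power of $n$ at polylogarithmic degree, even when $\rho=1$. The first values of $\alpha$ are as follows.
\[
\begin{array}{c|ccccc}
 & j=1&j=2&j=3&j=4&j=5\\\hline
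r=3&3/2&1/2\\
r=4&2&3/4&2/7\\
r=5&5/2&1&3/8&1/6\\
r=6&3&5/4&1/2&1/5&3/31
\end{array}
\]

\section{Estimation and performance}

\subsection{Methodology}

Our estimators look for structure in a residual by counting copies of one fixed hypergraph. A \emph{template} $H$ is an $r$-partite $r$-uniform hypergraph with one root vertex of each colour. We call its hyperedges \emph{faces} and write $\ell$ for their number. For a set $F$ of faces, $\nu(F)$ is the number of non-root vertices that $F$ covers.

For $g:[n]^r\to\mathbb R$, let $\Phi^\circ(g)(x)$ be the average of $\prod_{\text{faces }e'}g(\pi(e'))$ over all maps $\pi$ from the vertices of $H$ to $[n]$ that send the root to $x$. For an array $g$ indexed by $r$-sets, let $\Phi(g)_e$ be the same average over \emph{injective} maps that send the root onto $e$, in any order. Then $\Phi$ can be computed in polynomial time, and
\begin{equation}\label{eq:inj}
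\ip g{\Phi(g)}=\ip g{\Phi^\circ(g)}+O\big(\|g\|_\infty^{\ell+1}/n\big).
\end{equation}

Let $\cC_j$ be the convex hull of the products $\prod_{J\subset[r],|J|=j}\varphi_J(x_J)$ with $|\varphi_J|\le1$. It is closed under negation, under products and under averaging out a coordinate. The \emph{cut norm} $\|g\|_{(j)}=\max_{\varphi\in\cC_j}\ip g\varphi$ measures how much level-$j$ structure $g$ contains. By multilinearity, the maximum is attained at a product of $\pm1$-valued factors.

\begin{Proposition}\label{prop:template}
For every $\gamma\in(0,\alpha)$ there are a template $H$ and a nondecreasing function $\omega:[0,1]\to[0,\infty)$, positive on $(0,1]$, such that
\begin{enumerate}
\item[(a)] $\nu(F)\ge(\alpha-\gamma)|F|$ for every set $F$ of faces;
\item[(b)] $\ip g{\Phi^\circ(g)}\ge\omega(\|g\|_{(j)})$ for every $n$ and every $g:[n]^r\to[-1,1]$.
\end{enumerate}
\end{Proposition}

We fix this template from now on. Part (b) says that $\Phi$ detects any level-$j$ structure. Part (a) makes $\Phi$ stable under noise, in the following sense.

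\begin{Lemma}\label{lem:noise}
Let $0<\lambda\le1\le\sigma$ satisfy $\lambda^2\ge\sigma^2n^{-\alpha+2\gamma}$. Let the $Z_e$ be independent, with $|\E Z_e|\le2\lambda$ and $\E|Z_e|^p\le C_p\sigma^{2(p-1)}$ for all integers $p\ge2$. Then, with overwhelming probability,
\[
\|\Phi(Z)-\Phi(\E Z)\|_\infty\le n^{-\gamma/4}\lambda^\ell .
\]
\end{Lemma}

\subsection{Rates of convergence}

\textit{A bound for minimal trades.} Let the vertices come in $r$ colours. A set is \emph{rainbow} if it has at most one vertex of each colour, and a \emph{facet} is a rainbow set of size $r$. A \emph{$j$-trade} is a nonempty finite set of facets in which every rainbow set of size at most $j$ is covered an even number of times. It suffices to check sets of size exactly $j$. A $j$-trade is \emph{minimal} if it contains no other. We write $V(\Gamma)$ for the vertex set of $\Gamma$.

\begin{Theorem}\label{thm:trade}
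For $1\le j<r$, every minimal $j$-trade $\Gamma$ on $r$ colours satisfies
\[
|V(\Gamma)|\le 2r+\alpha(r,j)\,\big(|\Gamma|-2^{j+1}\big).
\]
\end{Theorem}

Equality holds for arbitrarily large trades, and the two examples explain the two terms of $\alpha$. For the first, split the colours into $j+1$ groups and take two tuples in each group. This gives a cross-polytope with $2^{j+1}$ facets. A connected sum of $m$ copies has $(2^{j+1}-2)m+2$ facets and $r(m+1)$ vertices. For the second, split $r-j+1$ colours into two groups and form a cycle of length $2m$ alternating between them. Then suspend it, by adding each other colour with two vertices in all possible ways. This gives $2^jm$ facets and $(r-j+1)m+2(j-1)$ vertices.

\medskip
\textit{A lower bound for the hybrid block model.} Let $k\ge2r$ and $0<\lambda\le1/2$. A node with label $z\le2r$ has colour $\lceil z/2\rceil$. Call $e$ \emph{active} if its nodes and its $j$-subsets all have labels at most $2r$, and its nodes have distinct colours. The \emph{parity model} is the element of $\cF_k$ given by
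\[
\theta_e=\frac{1+\lambda X_e}2,\qquad X_e=\mathbf 1\{e\text{ active}\}\prod_{S\subset e,\ |S|=j}(-1)^{z_S}.
\]

\begin{Proposition}\label{prop:lower}
In the parity model, every estimator has risk at least $c\lambda^2\exp(-16\lambda^2\rho n^{r-j})$. There is also $c_0=c_0(r)>0$ such that, if $\lambda^2\rho n^\alpha D^{r-1}\le c_0$, every estimator of degree $D$ has risk at least $c\lambda^2$.
\end{Proposition}

Taking $\lambda=1/2$ gives the lower bounds of Theorem~\ref{thm:threshold}. Those of Theorem~\ref{thm:rates} follow with $\lambda^2=\min\{1/4,c_0/(D^{r-1}\rho n^\alpha)\}$ and $\lambda^2=\min\{1/4,1/(\rho n^{r-j})\}$.

\section{Approximation procedure}

\subsection{Determining the estimator}

Verdeyme and Olhede (2024) group edge variables of similar density into shapes, and average within each shape. We keep their averaging step, and use $\Phi$ to find the shapes.

\medskip
\noindent\textbf{Algorithm 1 (shape refinement).} Put $t=n^{\gamma}(\rho n^\alpha)^{-1/2}$. Start with a single shape containing every $r$-set, and repeat the following.
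\begin{enumerate}
\item Let $\hat\theta$ be the average of $A/\rho$ over each shape, and compute $\psi=\Phi(A/\rho-\hat\theta)$.
\item Sort the values of $\psi$ within each shape. Find the largest gap between consecutive values, over all shapes.
\item If no gap exceeds $3t^\ell$, return $\hat\theta$ truncated to $[0,1]$. Otherwise split the shape at the largest gap.
\end{enumerate}

\begin{Proposition}\label{prop:shape}
Uniformly over $f\in\cF_k$, Algorithm 1 satisfies $\|\hat\theta-\theta\|_\infty\le Ct$ with overwhelming probability.
\end{Proposition}

A general hypergraphon has no gaps to find. We then use $\Phi$ as the search direction in the method of Frank and Wolfe (1956).

\medskip
\noindent\textbf{Algorithm 2.} Put $M=\lceil\log n\rceil$, $\eta=M^{-3}$ and $L=M^6$. Assign each $r$-set independently to one of $L$ equally likely batches. Start from $\hat\theta=0$. For $s=1,\dots,M^4$, set
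\[
Z_e=L\,\mathbf 1\{e\text{ in batch }s\}\,(A_e/\rho-\hat\theta_e),\qquad
\hat\theta\leftarrow(1-\eta)\hat\theta+\eta M\Phi(Z),
\]
then truncate $\hat\theta$ to $[0,1]$ and round it to multiples of $1/n$.

\begin{Proposition}\label{prop:fw}
If $\rho\ge n^{-\alpha+3\gamma}$, Algorithm 2 is consistent for every level-$j$ hypergraphon.
\end{Proposition}

After a change of $\gamma$, these propositions give part (i) of the two main theorems.

\subsection{Shapes and link communities}

Neither algorithm estimates link labels, which need not be identifiable. In the parity model with $j=2$ and odd $r$, reversing the signs of all links at one node leaves $\theta$ unchanged. Stochastically equivalent hyperedges can still be grouped without error. For a fixed $f\in\cF_k$ and $\rho\ge n^{-\alpha+3\gamma}$ we have $t\to0$. The proof of Proposition~\ref{prop:shape} then shows that, with overwhelming probability, Algorithm 1 returns at most $K$ shapes and $\theta$ is constant on each. This supports the choice of Verdeyme and Olhede (2024) to define communities through stochastic equivalence of edge variables.

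\section{Conclusion}

For fixed $r$ and $j$ and known density, one exponent describes both our polynomial-time upper bounds and the low-degree lower bounds. Adding link communities to node communities lowers it from $r/2$ to $(r-1)/4$. The templates are large, so the running times are polynomials of high degree, and we report no experiments. It remains open to remove the factors $n^\gamma$, to let $k$ grow with $n$, and to derive the hardness from a standard average-case assumption.

\appendix

\section{Auxiliary results}

\subsection{Proof of Proposition~\ref{prop:template}}

\textit{Case 1: $r\le2j-2$.} Split the colours into $d=j+1$ nonempty groups, so that $\alpha=r/(2^d-2)$. Take disjoint $r$-tuples $x^0,\dots,x^m$, called layers, with $x^0$ the root and $m$ even. Between layers $i-1$ and $i$, put the $2^d-2$ faces that take some groups from one layer and the remaining groups from the other. Add the face $x^m$.

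We have $\Phi^\circ(g)=T^mg$, where the kernel $T(x,y)$ is the product of $g$ over the $2^d-2$ mixtures of $x$ and $y$. This kernel is symmetric, and $\ip g{Tg}$ is the $2^d$th power of the box norm of $g$ with respect to the groups. Every $j$-set of colours misses a group. So $d$ applications of Cauchy--Schwarz, as in Gowers (2007), give $\ip g{Tg}\ge\|g\|_{(j)}^{2^d}$. Since $\|g\|\le1$, Jensen's inequality for the spectral measure gives $\ip g{T^mg}\ge\ip g{Tg}^m$. This proves (b).

For (a), let $F$ cover $a_i$ groups of layer $i$, and put $a_0=d$. Charge each face between layers $i-1$ and $i$ to layer $i$, at cost $\alpha$. If $a_i\le j$, the charge is at most
\[
\alpha(2^{a_i}-1)\le\alpha a_i(2^j-1)/j=a_ir/(2j)\le a_i .
\]
If $a_i=d$, it is at most $r$. In both cases it is at most the number of covered vertices of layer $i$. It remains to pay for $x^m$ when $x^m\in F$. If $a_{i-1}<d=a_i$ for some $i$, a face between these layers is missing from $F$, and $x^m$ takes its place. Otherwise $\nu(F)=rm$ and $|F|\le rm/\alpha+1$, which gives (a) for large $m$.

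\medskip
It remains to obtain the exponent $(r-j+1)/2^j$. We do so for all $j<r$, by induction on $j$, together with the property
\begin{enumerate}
\item[(c)] every face contains at most $j$ root vertices.
\end{enumerate}

\textit{Case 2: $j=1$.} For each colour $i$, build a leg. It has vertices $u_0,\dots,u_m$ of colour $i$, with $u_0$ in the root, and new $(r-1)$-tuples $p_1,\dots,p_m$ of the other colours. Its faces are $(u_{s-1},p_s)$ and $(u_s,p_s)$. One central face joins the $r$ vertices $u_m$. Property (c) is clear.

View a leg as a path with node weights $0,r-1,1,r-1,\dots,1$. A subpath with $q$ edges has weight at least $rq/2$, and at least $rq/2+1$ if it avoids $u_0$. Hence $\nu(F)\ge r|F|/2$, unless $F$ contains the central face and a whole leg. In that case $|F|>2m$ and $\nu(F)\ge r(|F|-1)/2$. This gives (a) for large $m$.

Here $\Phi^\circ(g)=(G_1^m\otimes\dots\otimes G_r^m)g$, where $G_i(u,u')=\E_p\,g(u,p)g(u',p)$ is positive semidefinite and acts on coordinate $i$. Let $\bigotimes_i\varphi_i$ attain $x=\|g\|_{(1)}$. Let $P_i$ project onto the eigenvalues of $G_i$ that are at least $\delta=(x/2r)^2$. We have $\|\E_u\,g(u,\cdot)\chi(u)\|^2=\ip\chi{G_i\chi}$ for every $\chi$. So replacing $\varphi_i$ by $P_i\varphi_i$, one $i$ at a time, changes the inner product with $g$ by at most $\sqrt\delta$ each time. Thus $\|(\bigotimes_iP_i)g\|\ge x/2$, and $\ip g{\Phi^\circ(g)}\ge\delta^{mr}x^2/4$.

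\medskip
\textit{Case 3: from $(r-1,j-1)$ to $(r,j)$.} We apply the smaller template to the common link of two vertices, a device of S\'os et al.\ (1973). Let $H'$ be the template for $(r-1,j-1)$, with map $\Phi'$ in place of $\Phi^\circ$ and function $\omega'$. Fix a colour $i$ and write $x=(u,y)$, with $u$ its $i$th coordinate. Let $p$ range over the placements of the non-root vertices of $H'$. For $|g|\le1$ define
\[
a_p(u,y)=\prod_{e'\in H'}g\big(u,e'(y,p)\big),\qquad Bh(p,y)=\E_u\,a_p(u,y)h(u,y),\qquad T=B^*B,
\]
where $e'(y,p)$ is the image of the face $e'$. Explicitly,
\begin{equation}\label{eq:T}
Th(u,y)=\E_{p,u'}\,a_p(u,y)\,a_p(u',y)\,h(u',y).
\end{equation}
We have $0\preceq T\preceq I$ and $|Tg|\le1$. By (c) for $H'$, each $a_p$ lies in $\cC_j$, so $T$ maps $\cC_j$ into itself.

We claim that $\|g\|_{(j)}\ge\varepsilon>0$ implies $\|Tg\|_{(j)}\ge\varepsilon'$, for some $\varepsilon'>0$ that does not depend on $n$ or $g$. Take a $\pm1$-valued product attaining $\|g\|_{(j)}$, and let $\chi(y)$ collect its factors that do not involve $u$. The arrays $h_u=g(u,\cdot)\chi$ satisfy $\E_u\|h_u\|_{(j-1)}\ge\varepsilon$. Hence
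\[
\E_u\ip{h_u}{\Phi'(h_u)}\ge\varepsilon_1:=(\varepsilon/2)\,\omega'(\varepsilon/2).
\]
The left side equals $\ip g\psi$, where $\psi=B^*\zeta$ and $\zeta(p,y)=\chi(y)\prod_{e'}\chi(e'(y,p))$. Note that $\psi\in\cC_j$. Put $N=\lceil4/\varepsilon_1^2\rceil$. Then
\[
\|(I-T)^N\psi\|^2\le\max_{0\le s\le1}s(1-s)^{2N}\le1/N,
\]
and therefore
\[
\varepsilon_1/2\le\ip g{\psi-(I-T)^N\psi}\le\sum_{s=1}^N\binom Ns\big|\ip{Tg}{T^{s-1}\psi}\big|\le2^N\|Tg\|_{(j)} .
\]
This proves the claim.

Now put $g_0=g$ and $g_i=T_ig_{i-1}$, where $T_i$ is the operator \eqref{eq:T} for colour $i$, built from $g_{i-1}$. Define
\[
\Phi^\circ(g)=T_1\cdots T_rT_r\cdots T_1g .
\]
Then $\ip g{\Phi^\circ(g)}=\|g_r\|^2\ge\|g_r\|_{(j)}^2$, and $r$ uses of the claim give (b).

We next describe the template that computes this map. To \emph{expand} a face $(u,y)$ in colour $i$, add a new vertex $u'$ and new vertices $p$. Replace the face by the \emph{end face} $(u',y)$ and the \emph{side faces} $\{u,u'\}\times H'$, as in \eqref{eq:T}. Start from the root and expand in colours $1,\dots,r,r,\dots,1$, each time at the latest end face. Mark the side faces of an expansion in colour $i$ with $i-1$, and mark the last end face with $0$. A face marked $i$ carries $g_i$. While some face has a mark $i\ge1$, expand it in colour $i$ and mark all resulting faces with $i-1$.

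Put $\alpha'=(r-j+1)/2^j-\gamma$. Any $q$ side faces of one expansion come from at least $q/2$ faces of $H'$. By (a) for $H'$, they cover at least $\alpha'q$ of that expansion's own vertices $p$. After the first $2r$ expansions, the end face covers $r\ge\alpha'$ further non-root vertices. So (a) holds at this stage, and so does (c).

Each later expansion preserves (a). Its side faces are paid for by its own vertices $p$. In any family of faces, replacing $(u,y)$ by $(u',y)$ uncovers at most $u$ and covers $u'$. The expansion also preserves (c), since it uses only new vertices and those of the expanded face. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Fix $e$ and an even $p$, and put $\tau=\sigma^2/\lambda^2\ge1$. For $q\ge2$ we have $\E|Z_{e'}/\lambda|^q\le C_q\tau^{q-1}$. For an injective map $\pi$ rooted at $e$, let $U_\pi$ be the product of $Z/\lambda$ over the images of the faces. These images are distinct, so $\E\Phi(Z)=\Phi(\E Z)$.

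The $p$th moment of $\lambda^{-\ell}(\Phi(Z)-\Phi(\E Z))_e$ is the average of $\E\prod_i(U_{\pi_i}-\E U_{\pi_i})$ over independent uniform maps $\pi_1,\dots,\pi_p$. A term vanishes unless each map shares a hyperedge with another. Let $F_i$ be the set of faces whose image under $\pi_i$ is used by an earlier map. By independence, the term is at most $C\prod_i\tau^{|F_i|}$ in absolute value. This product does not depend on the order of the maps. For a nonvanishing term, we can order each component of the overlap graph so that only its first map has $F_i=\emptyset$. Then at least $p/2$ of the $F_i$ are nonempty.

Given the earlier maps, $F_i=F$ requires $\nu(F)$ vertices to land in a set of bounded size. So by (a), the conditional mean of $\tau^{|F_i|}\mathbf 1\{F_i\ne\emptyset\}$ is at most
\[
C\sum_{F\ne\emptyset}\tau^{|F|}n^{-\nu(F)}\le C\sum_{F\ne\emptyset}(\tau n^{-\alpha+\gamma})^{|F|}\le Cn^{-\gamma}.
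\]
Summing over the orders, and over the set of indices with $F_i\neq\emptyset$, bounds the moment by $C_p'n^{-\gamma p/2}$. Take $p$ large, and apply Markov's inequality and a union bound over $e$. \qed

\section{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
We may assume $t\le1$. Let $\cV$ be the space of arrays that are constant on cells. It contains $\theta$.

\textit{The labels.} With overwhelming probability, two facts hold.
\begin{enumerate}
\item[(L1)] Each pattern occurs on at least $cn^r$ tuples.
\item[(L2)] For all $g\in\cV$, the range of $\Phi(g)$ on each cell has length at most $Cn^{-1/4}\|g\|_\infty^\ell$.
\end{enumerate}
Indeed, $\Phi(g)_e$ is a homogeneous polynomial of degree $\ell$ in the values of $g$. Each coefficient is an average, over injective maps, of an indicator function of the labels. Given the labels inside $e$, maps with disjoint sets of non-root vertices give independent terms. The permutation argument for $U$-statistics (Hoeffding, 1963) shows that the coefficient is within $n^{-1/4}$ of its conditional mean, except with probability $2e^{-c\sqrt n}$. That mean depends only on the cell of $e$. This proves (L2), and the same argument proves (L1). Condition on such labels.

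The indicator of a pattern agrees with an element of $\cC_j$ on tuples of distinct nodes. So (L1) gives $\|g\|_{(j)}\ge c\|g\|_\infty$ on $\cV$. By Proposition~\ref{prop:template}(b), homogeneity and \eqref{eq:inj},
\begin{equation}\label{eq:corr}
\ip g{\Phi(g)}\ge c\|g\|_\infty^{\ell+1}\qquad(g\in\cV).
\end{equation}

\textit{The noise.} Put $W=A/\rho-\theta$. Consider a partition into shapes that are unions of cells. There are boundedly many such partitions, so the following statements hold for all of them at once, with overwhelming probability. Let $P$ denote averaging over shapes, and put
\[
g=\theta-P\theta,\qquad\lambda=\max\{\|g\|_\infty,t\}.
\]
Bernstein's inequality and (L1) give $\|PW\|_\infty\le n^{-\gamma}t$, except with probability $Ce^{-cn^{r-\alpha}}$.

Apply Lemma~\ref{lem:noise}, with $\sigma^2=1/\rho$, to $W+h$ for each $h\in\cV$ whose values lie on a regular grid of $\ell+1$ points in $[-2\lambda,2\lambda]$. Each entry of $\Phi(W+h)-\Phi(h)$ is a polynomial of degree at most $\ell$ in those values. By Lagrange interpolation, it is $o(\lambda^\ell)$ uniformly over all $h\in\cV$ with $\|h\|_\infty\le2\lambda$. Taking $h=g-PW$ shows that the statistic of Algorithm 1 satisfies
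\[
\|\psi-\Phi(g)\|_\infty=o(\lambda^\ell).
\]

\textit{One round.} If $\|g\|_\infty\le t$, then $\|\psi\|_\infty\le(1+o(1))t^\ell$ and the algorithm stops. Otherwise \eqref{eq:corr} gives $\ip g\psi\ge c\lambda^{\ell+1}$. Since $g$ sums to zero on each shape, the range of $\psi$ on some shape has length at least $c\lambda^\ell$. By (L2), its range on each of the at most $K$ cells has length $o(\lambda^\ell)$. So the largest gap is at least $c'\lambda^\ell$, and a split at that gap divides no cell. If the algorithm stops, then $c'\lambda^\ell\le3t^\ell$.

By induction, the shapes are always unions of cells, and the algorithm stops within $K$ rounds. At that point $\|\hat\theta-\theta\|_\infty\le\|g\|_\infty+\|PW\|_\infty\le Ct$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fw}]
Fix $k$. Let $f_k\in\cF_k$ be the conditional mean of $f$ given the labels, and let $\theta^\circ$ be its array. Then $\E\|\theta-\theta^\circ\|^2\le\|f-f_k\|_{L^2}^2$, which tends to zero as $k\to\infty$.

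At step $s$, put $g=\theta-\hat\theta$. Condition on $\xi$, on the earlier batches and on their observations. The $Z_e$ are then independent, with means
\[
h_e=g_e\,\mathbf 1\{e\text{ in no earlier batch}\}\,L/(L-s+1).
\]
Lemma~\ref{lem:noise} applies with $\lambda=1$ and $\sigma^2=L/\rho$. With overwhelming probability, at every step, $\|\Phi(Z)-\Phi(h)\|_\infty\le n^{-\gamma/4}$ and the average of $|h-g|$ is at most $CM^{-2}$. Put $x=\|h/2\|_{(j)}\in[0,1]$. Proposition~\ref{prop:template}(b), \eqref{eq:inj} and a sum over patterns give
\[
\ip g{M\Phi(Z)}\ge M\omega(x)-C/M,\qquad \ip g{\theta^\circ}\le2Kx+C/M^2 .
\]
Since $\sup_x\{2Kx-M\omega(x)\}\le o(1)$ as $M\to\infty$, it follows that
\[
2\ip g{M\Phi(Z)-\hat\theta}\ge2\ip g{\theta^\circ-\hat\theta}-o(1)\ge\|g\|^2-\|\theta-\theta^\circ\|^2-o(1).
\]
Also $\eta^2\|M\Phi(Z)-\hat\theta\|^2\le C\eta/M$. Truncation does not increase the error, and rounding adds $O(1/n)$. So the new squared error is at most
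\[
(1-\eta)\|g\|^2+\eta\big(\|\theta-\theta^\circ\|^2+o(1)\big).
\]
After $M^4$ steps it is at most $e^{-M}+\|\theta-\theta^\circ\|^2+o(1)$. Take expectations, let $n\to\infty$, and then let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bounds in part (iii) of Theorems~\ref{thm:threshold} and~\ref{thm:rates}]
We use least squares, as in Gao et al.\ (2015) and Klopp et al.\ (2017). Let $\mathcal T$ be the set of arrays obtained from any assignment of $k$ labels, with cell values in $[0,1]$ that are multiples of $n^{-r}$. Then $\log|\mathcal T|\le Cn^j$. Let $\hat\theta$ and $\theta^\circ$ be the elements of $\mathcal T$ closest to $A/\rho$ and to $\theta$. With $W=A/\rho-\theta$,
\[
\|\hat\theta-\theta\|^2\le\|\theta^\circ-\theta\|^2+2\ip{\hat\theta-\theta^\circ}W .
\]
By Bernstein's inequality, with probability at least $1-e^{-x}$, every $\theta'\in\mathcal T$ satisfies
\[
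\ip{\theta'-\theta^\circ}W\le\tfrac18\|\theta'-\theta^\circ\|^2+C(\log|\mathcal T|+x)/(\rho n^r).
\]
Hence the risk is at most $3\E\|\theta^\circ-\theta\|^2+C/(\rho n^{r-j})$. On $\cF_k$ the first term is at most $3n^{-2r}$. If $\rho n^{r-j}\to\infty$, letting $k$ grow slowly enough gives consistency for every $f$.
\end{proof}

\section{Minimal trades}

A \emph{chain} is a finite set of facets. Its \emph{shadow} at level $j$ assigns to each rainbow set of size at most $j$, including $\emptyset$, the parity of the number of facets containing it. Shadows are added over $\mathbb F_2$. A $j$-trade is a nonempty chain with zero shadow.

The \emph{link} of a vertex $x$ is the chain $\{e\setminus x:x\in e\}$ on the other colours, and $\deg x$ is its size. Each vertex link of a $j$-trade is a $(j-1)$-trade, and some colour has at least two vertices. By induction from $j=0$,
\begin{equation}\label{eq:min}
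\text{a $j$-trade has at least $2^{j+1}$ facets, and its vertices have degree at least $2^j$.}
\end{equation}

\subsection{Two lemmas}

\begin{Lemma}[Splitting]\label{lem:split}
In a minimal $j$-trade, suppose that the facets through a vertex $x$ form a proper subset of those through a vertex $u$. Replacing $u$ by a new vertex in the facets through $x$ gives a minimal $j$-trade with as many facets and one more vertex.
\end{Lemma}

\begin{proof}
Let $u^*$ be the new vertex, and let $S$ be a rainbow set of size less than $j$ in the other colours. The set $S\cup u^*$ is covered as often as $S\cup x$, hence evenly. The set $S\cup u$ is covered evenly by subtraction. Other counts do not change. Renaming $u^*$ as $u$ sends a smaller trade to a smaller trade, so minimality is preserved.
\end{proof}

The next lemma uses the connection between trades and Reed--Muller codes, as does Krotov (2018). We need the theorem of Kasami and Tokura (1970). Let a nonzero Boolean function on $\mathbb F_2^N$ have degree at most $d$, where $d\ge2$, and weight less than $2^{N-d+1}$. Then in suitable affine coordinates it equals
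\begin{align}
&y_1\cdots y_{d-m}\,(y_{d-m+1}\cdots y_d+y_{d+1}\cdots y_{d+m}),&&3\le m\le\min\{d,N-d\},\label{eq:KT1}\\
\text{or }\ &y_1\cdots y_{d-2}\,(y_{d-1}y_d+\dots+y_{d+2m-3}y_{d+2m-2}),&&2\le2m\le N-d+2.\label{eq:KT2}
\end{align}

\begin{Lemma}\label{lem:two}
For $t\ge1$, a $t$-trade $\Lambda$ with fewer than $2^{t+2}-2$ facets has exactly two vertices in some colour.
\end{Lemma}

\begin{proof}
Identify facets with their indicator vectors in $\mathbb F_2^N$, padded with zeros so that $N\ge t+3$. Every polynomial of degree at most $t$ sums to zero over $\Lambda$. So the indicator function of $\Lambda$ has degree at most $d=N-t-1$, and it has the form \eqref{eq:KT1} or \eqref{eq:KT2}.

Suppose that some coordinate does not appear in this form. Then $\Lambda$ is invariant under a nonzero translation, which is a difference of two facets. In some colour the translation is supported on two vertices. Every facet contains one of them, since otherwise its translate would have three vertices of that colour.

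Suppose that all coordinates appear. Then \eqref{eq:KT1} has $m=t+1$ and weight $2^{t+2}-2$, which is excluded. In \eqref{eq:KT2} we have $2m=t+3$. The case $m=2$ has $t=1$ and weight $6$, and is also excluded. So $\Lambda=\{Q=1\}$ inside an affine space of dimension $2m\ge6$, with $Q$ a nondegenerate quadratic form. If a colour had at least three vertices, the indicators of two of them would take the values $(1,0)$, $(0,1)$ and $(0,0)$ on $\Lambda$. They would take the value $(1,1)$ on an affine subspace of dimension $2m-2$ that misses $\Lambda$. Then $Q$ would vanish on this subspace, whose direction would be totally isotropic. This forces $2m-2\le m$, a contradiction. So every colour has at most two vertices, and some colour has two.
\end{proof}

\subsection{Circuits and merging}

The induction needs objects more general than trades. Fix $a\ge\alpha(r,j)$ and put $\beta=2r-2^{j+1}a$. Note that $1/a\le2^{j-1}$.

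A \emph{body} $b$ is a nonzero shadow of some chain. Its vertex set $V(b)$ is the union of the sets on which $b=1$. A \emph{piece} is a facet or a body, with price
\[
\price(e)=a\ \text{ for a facet},\qquad\price(b)=|V(b)|-\beta-1\ \text{ for a body}.
\]
A facet and the body equal to its shadow are different pieces. A \emph{circuit} is a minimal nonempty family of pieces, with repetitions allowed, whose shadows sum to zero. A circuit without bodies is either a minimal trade or a \emph{double facet}, meaning two copies of one facet. The \emph{slack} of a family $G$ of pieces is
\[
s(G)=\price(G)-|V(G)|+\beta+1,
\]
where prices are added and vertex sets are united.

Theorem~\ref{thm:trade} states that minimal trades have slack at least $1$ when $a=\alpha$. By \eqref{eq:min}, they then have slack at least $1$ for every $a\ge\alpha$. We prove it together with the next lemma. For a shadow $w$, let $\size(w)$ be the least size of a chain with that shadow. This function is subadditive.

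\begin{Lemma}\label{lem:body}
Suppose that $a\ge\alpha(r,j)$ and $(2^{j+1}-1)a\ge r+1$. Let $\cB$ be a circuit with at least one body, and let $w$ be the sum of the shadows of any subfamily. Then
\[
s(\cB)\ge\min\{1,a\size(w)\}.
\]
\end{Lemma}

The facets of such a circuit are distinct. By \eqref{eq:min}, any $i\le2^j$ of them have a shadow of size exactly $i$. So the conclusion of the lemma implies
\begin{equation}\label{eq:facets}
s(\cB)\ge\min\{1,\ a\times\text{number of facets of }\cB\}.
\end{equation}

\textit{Merging two vertices.} Let $j\ge2$, and let $\cB$ be a circuit other than a double facet. Take distinct $u,v\in V(\cB)$ of one colour, and let $\mu$ rename $v$ as $u$. It acts linearly on shadows, by adding the value at $S\cup v$ to the value at $S\cup u$ and clearing the former. Partition $\cB$ into \emph{groups}, which are minimal nonempty subfamilies whose renamed shadows sum to zero. A group $G$ is of one of three kinds.
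\begin{itemize}
\item It is a \emph{pair} of facets $S\cup u$ and $S\cup v$.
\item It is a single body $b$ with $\mu b=0$. Then $s(G)=0$.
\item Otherwise $\mu G$ is a circuit other than a double facet. Here facets remain facets and bodies remain bodies.
\end{itemize}
For the third kind, let $n_G$ count the bodies of $G$ whose vertex sets contain both $u$ and $v$. Put $R=\sum_b|\mu V(b)\setminus V(\mu b)|$, summed over the bodies of $G$. Then $\price(G)=\price(\mu G)+n_G+R$ and $|V(G)|\le|V(\mu G)|+1+R$. Hence
\begin{equation}\label{eq:group}
s(G)\ge s(\mu G)-1+n_G .
\end{equation}

\textit{The link circuit.} Suppose that there are at least two groups. The total shadow $w_G$ of each group is nonzero, and $\mu w_G=0$. So $w_G$ vanishes on sets that avoid $u$ and $v$, and
\[
w_G(S\cup u)=w_G(S\cup v)=:d_G(S).
\]
Here $d_G$ is a shadow at level $j-1$ on the other colours, namely that of the link of $u$ in any chain with shadow $w_G$. The correspondence $w_G\mapsto d_G$ is linear and injective, and
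\[
V(w_G)=\{u,v\}\cup V(d_G),\qquad\size(w_G)\le2\size(d_G).
\]
The $d_G$ therefore form a circuit $\cL$ at level $j-1$ on $r-1$ colours. We take $d_G$ to be a facet if $G$ is a pair, and a body otherwise.

In $\cL$ we use the facet price $2a$, which replaces $\beta$ by $\beta-2$. A pair has the same price as its facet in $\cL$. For any other group,
\[
\price(G)=\price(d_G)+s(G)+|V(G)\setminus V(w_G)| .
\]
Every vertex of $\cB$ lies in $\{u,v\}$, in $V(\cL)$, or in one of the sets $V(G)\setminus V(w_G)$. Adding up gives
\begin{equation}\label{eq:link}
s(\cB)\ge s(\cL)+\sum_{G\text{ not a pair}}s(G).
\end{equation}

The price $2a$ satisfies both hypotheses of Lemma~\ref{lem:body} for $(r-1,j-1)$. The second reads $(2^{j+1}-2)a\ge r$, which holds. For the first, we need $2a\ge(r-j+1)/2^{j-1}$, which holds, and $2a\ge(r-1)/(2^j-2)$. The function $t\mapsto r-t-a(2^{j+1}-2^{t+1})$ is convex, and it is nonpositive at $t=0$ and $t=j-1$. So it is nonpositive at $t=1$, which is the remaining inequality.

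\subsection{Proof of Theorem~\ref{thm:trade} and Lemma~\ref{lem:body}}

We use induction on $j$.

\medskip
\textit{Level $j=1$.} Here $a\ge r/2$ and $\beta\le0$. Each vertex of a circuit lies in at least two pieces. For a trade this gives $|V(\Gamma)|\le r|\Gamma|/2$, which is the theorem. In general it gives
\[
s(\cB)\ge\beta+1+\sum_{\text{pieces }P}\big(\price(P)-|V(P)|/2\big).
\]
A facet contributes at least $0$ to the sum. A body has at least two vertices, so it contributes at least $-\beta$. Thus $s(\cB)\ge1$ if $\cB$ has a body.

Now let $j\ge2$, and assume both results at level $j-1$.

\medskip
\textit{The theorem at level $j$.} Take $a=\alpha(r,j)$, so that $\beta\ge0$. A counterexample has $|V(\Gamma)|>a|\Gamma|$. It therefore has a vertex $x$ with $\deg x<r/a\le2^{j+1}-2$. Among all counterexamples $\Gamma$ and their vertices $x$ of degree less than $2^{j+1}-2$, minimize first $|\Gamma|$, and then the number of vertices in the link of $x$.

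By Lemma~\ref{lem:two}, the link of $x$ has exactly two vertices $u,v$ in some colour. So every facet through $x$ contains $u$ or $v$. Since $\deg u+\deg v\ge2^{j+1}>\deg x$, some facet contains $u$ or $v$ but not $x$. Call such a facet \emph{outer}. Merge $u$ and $v$.

If there is only one group, then $\mu\Gamma$ is a minimal trade with as many facets and one vertex fewer. Apply Lemma~\ref{lem:split} to $x$ and $u$. The result is a counterexample of the same size, in which the link of $x$ has as many facets and fewer vertices. This contradicts our choice.

So there are at least two groups. For each group $G$ that is not a pair, $\mu G$ is a smaller minimal trade. Thus $s(\mu G)\ge1$, and $s(G)\ge0$ by \eqref{eq:group}. If $\cL$ has no body, its facets are distinct, and $s(\cL)\ge1$ by the theorem at level $j-1$. Otherwise Lemma~\ref{lem:body} applies to $\cL$, so $s(\cL)\ge0$, and there are two cases.

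Suppose that some group $G$ contains both a facet through $x$ and an outer facet. It is not a pair, and Lemma~\ref{lem:split} applies to $\mu G$. The split trade is smaller than $\Gamma$, so its slack is at least $1$. Hence $s(\mu G)\ge2$ and $s(G)\ge1$.

Suppose that no group contains both. Let $w$ be the sum of $d_G$ over the groups that contain a facet through $x$. These groups form a nonempty proper subfamily, so $w\ne0$. They contain no outer facet, so $w$ is the shadow of $\{e\setminus u:u,x\in e\in\Gamma\}$. As $\Gamma$ is a $j$-trade, $w$ vanishes on sets of size at most $j-2$. Any chain with shadow $w$ is thus a $(j-2)$-trade, and $\size(w)\ge2^{j-1}$. Lemma~\ref{lem:body} gives $s(\cL)\ge1$.

In every case \eqref{eq:link} gives $s(\Gamma)\ge1$, a contradiction.

\medskip
\textit{The lemma at level $j$.} We use induction on the number of vertices, and then on the number of bodies. The second hypothesis says that $r-\beta-1\ge a$. Call a body \emph{small} if $\size(b)=1$ or $a\size(b)<1$.

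\smallskip
\textit{Case 1: $\cB$ has a small body $b$.} Let $\Lambda$ be a smallest chain with shadow $b$. Then $|\Lambda|<2^j$, so no vertex link of $\Lambda$ is a $(j-1)$-trade. Hence $V(\Lambda)=V(b)$.

Replace $b$ by the facets of $\Lambda$, and partition the resulting family into circuits $\cB_i\cup\Lambda_i$, where $\cB_i\subset\cB\setminus\{b\}$ and $\Lambda_i\subset\Lambda$. Each $\Lambda_i$ is nonempty, by minimality of $\cB$. We have
\[
s(\cB)=\price(\cB\setminus\{b\})-|V(\cB)\setminus V(b)|\ge\sum_is_i,\qquad
s_i:=\price(\cB_i)-|V(\cB_i)\setminus V(\Lambda_i)| .
\]
Moreover $s_i\ge s(\cB_i\cup\Lambda_i)$, because $|V(\Lambda_i)|-\beta-1\ge a|\Lambda_i|$. For $|\Lambda_i|=1$, this last inequality is the hypothesis. For $|\Lambda_i|\ge2$, its left side is at least $a+1$ and its right side is less than $1$.

A subfamily of $\cB$ and its complement have the same sum, so we may assume that the subfamily defining $w$ omits $b$. Write $w=\sum_iw_i$, with $w_i$ coming from $\cB_i$. We claim that $s_i\ge\min\{1,a\size(w_i)\}$. If $\cB_i\cup\Lambda_i$ is a double facet, then $s_i=a$ and $\size(w_i)\le1$. If it is a minimal trade, the theorem applies. Otherwise it has a body, and the induction hypothesis applies. Summing over $i$ finishes this case.

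\smallskip
\textit{Case 2: no body is small.} We show that $s(\cB)\ge1$. Take a body $b$. Whenever $|S|<j$ and a colour is absent from $S$, we have $b(S)=\sum_yb(S\cup y)$, summed over that colour. If $V(b)$ were rainbow, these identities would force $b$ to be the shadow of a single facet. So $V(b)$ contains two vertices $u,v$ of one colour. Merge them. Each circuit $\mu G$ has fewer vertices than $\cB$.

Every group $G$ that is not a pair has $s(G)\ge0$. This is clear for a single body. For the third kind it follows from \eqref{eq:group}, in one of three ways.
\begin{itemize}
\item If $G$ has no body, then $s(\mu G)\ge1$ by the theorem.
\item If $G$ has a body whose vertex set misses $u$ or $v$, that body is only renamed and is still not small. Then $s(\mu G)\ge1$ by induction.
\item Otherwise $n_G\ge1$, and $s(\mu G)\ge0$ by induction.
\end{itemize}

Let $G_1$ be the group of $b$. If it is the only group, then $s(\cB)=s(G_1)$ and $w_{G_1}=0$. Otherwise $\cL$ has the body $d_{G_1}$, and we use \eqref{eq:link} and the lemma at level $j-1$. In both cases,
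\begin{equation}\label{eq:last}
s(\cB)\ge s(G_1)+\min\{1,a\size(w_{G_1})\}.
\end{equation}

Suppose that $G_1$ has a second body. Then either $n_{G_1}\ge2$, or $n_{G_1}=1$ and $s(\mu G_1)\ge1$ as above. So $s(G_1)\ge1$ by \eqref{eq:group}.

Otherwise $G_1$ consists of $b$ and a possibly empty set $\Lambda$ of facets. Then $s(G_1)\ge\min\{1,a|\Lambda|\}$. This is trivial for $\Lambda=\emptyset$, and follows from \eqref{eq:group} and \eqref{eq:facets} otherwise. Since $b$ is not small,
\[
1\le a\size(b)\le a|\Lambda|+a\size(w_{G_1}).
\]
So \eqref{eq:last} gives $s(\cB)\ge1$. \qed

\section{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $e_0$. Condition on which labels are at most $2r$ and on the node colours. With probability at least $c$, the hyperedge $e_0$ is active, and we assume that it is. The signs of the $j$-sets with labels at most $2r$ remain independent and uniform. It suffices to bound the conditional error at $e_0$.

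\textit{All estimators.} Reveal every sign except that of one $j$-subset of $e_0$. The two possible values of $\theta_{e_0}$ differ by $\lambda$. The two laws of $A$ differ in at most $n^{r-j}$ coordinates. All success probabilities lie in $[\rho/4,3\rho/4]$, so each coordinate contributes at most $16\rho\lambda^2$ to the Kullback--Leibler divergence. Le Cam's two-point bound and the Bretagnolle--Huber inequality give mean squared error at least $(\lambda^2/8)\exp(-16\lambda^2\rho n^{r-j})$.

\textit{Estimators of degree $D$.} We first replace the noise by erasures. This is a polynomial counterpart of the channel comparison of Polyanskiy and Wu (2020). Put
\[
q=4\rho\lambda^2\le1,\qquad Y_e=(2A_e/\rho-1)/\lambda,\qquad Y'_e=B_eX_e/q,
\]
where the $B_e$ are independent $\operatorname{Bernoulli}(q)$ variables. Given $X$, both $Y$ and $Y'$ have independent coordinates with means $X_e$, and
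\[
\operatorname{Var}(Y'_e\mid X)\le1/q\le\operatorname{Var}(Y_e\mid X).
\]
Write $\hat\theta_{e_0}=(1+\lambda p(Y))/2$, with $p$ multilinear of degree at most $D$. Expanding around $X$ gives
\[
\E[p(Y)\mid X]=p(X),\qquad
\E[p(Y)^2\mid X]=\sum_\Lambda(\partial_\Lambda p(X))^2\prod_{e\in\Lambda}\operatorname{Var}(Y_e\mid X),
\]
where $\partial_\Lambda$ is the mixed derivative in the variables of $\Lambda$. The same formulas hold for $Y'$. Hence
\[
\E(p(Y)-X_{e_0})^2\ge\E(p(Y')-X_{e_0})^2 .
\]

Let $\Omega$ be the set of active $e$ with $B_e=1$. Let $\mathcal E$ be the event that $e_0\in\Omega$, or that some minimal $j$-trade consists of $e_0$ and at most $D$ members of $\Omega$. Condition on $B$, outside $\mathcal E$. A monomial $\prod_{e\in\Lambda}Y'_e$ of $p$ vanishes unless $\Lambda\subset\Omega$. In that case it is uncorrelated with $X_{e_0}$ unless $\Lambda\cup\{e_0\}$ is a $j$-trade. A trade is a disjoint union of minimal trades, so this cannot happen. Therefore
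\[
\E(p(Y')-X_{e_0})^2\ge1-\mathbb P(\mathcal E).
\]

Consider a minimal trade made of $e_0$ and $i$ other facets. Since $r\le(2^{j+1}-2)\alpha$, Theorem~\ref{thm:trade} shows that it has at most $\alpha i$ vertices outside $e_0$. Its vertex set can be chosen in at most $2n^{\alpha i}$ ways, and has size at most $2ri$. Its other facets can then be chosen in at most $\binom{(2ri)^r}{i}\le(3(2r)^ri^{r-1})^i$ ways. Thus
\[
\mathbb P(\mathcal E)\le q+2\sum_{i=1}^D\big(3(2r)^rD^{r-1}n^\alpha q\big)^i\le\tfrac12
\]
when $c_0$ is small enough. The conditional mean squared error at $e_0$ is then at least $\lambda^2/8$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. (1981). Representations for partially exchangeable arrays of random variables. \emph{J. Multivariate Anal.} 11.

Balasubramanian, K. (2021). Nonparametric modeling of higher-order interactions via hypergraphons. \emph{J. Mach. Learn. Res.} 22.

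Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43.

Dotterrer, D., Guth, L. and Kahle, M. (2018). 2-complexes with large 2-girth. \emph{Discrete Comput. Geom.} 59.

Elek, G. and Szegedy, B. (2012). A measure-theoretic approach to the theory of dense hypergraphs. \emph{Adv. Math.} 231.

Fogelsanger, A. (1988). \emph{The generic rigidity of minimal cycles}. PhD thesis, Cornell University.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} 43.

Goff, M., Klee, S. and Novik, I. (2011). Balanced complexes and complexes without large missing faces. \emph{Ark. Mat.} 49.

Gowers, W. T. (2007). Hypergraph regularity and the multidimensional Szemer\'edi theorem. \emph{Ann. of Math.} 166.

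Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Hoover, D. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Kasami, T. and Tokura, N. (1970). On the weight structure of Reed--Muller codes. \emph{IEEE Trans. Inform. Theory} 16.

Klee, S. and Novik, I. (2016). Lower bound theorems and a generalized lower bound conjecture for balanced simplicial complexes. \emph{Mathematika} 62.

Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} 45.

Krotov, D. S. (2018). On the gaps of the spectrum of volumes of trades. \emph{J. Combin. Des.} 26.

Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.} 52.

Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.} 71.

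Oba, R. (2023). Rigidity of balanced minimal cycle complexes. arXiv:2310.05005.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50.

S\'os, V. T., Erd\H{o}s, P. and Brown, W. G. (1973). On the existence of triangulated spheres in 3-graphs, and related problems. \emph{Period. Math. Hungar.} 3.

Verdeyme, A. and Olhede, S. (2024). Hybrid of node and link communities for graphon estimation. arXiv:2401.05088.
\par}

\end{document}
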